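# Inference of Reversible Environments of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for learning an environment that is too large to be modeled exactly. We assume only that each action is a bijection preserving the distribution of the unknown starting state. The state space may be infinite, and the dynamics may be chaotic, noisy or arbitrarily slow to mix. The learner has no reset and no teacher. Its rival is a forecaster who knows the environment, has unlimited computing power, is told any $\log_2 n$ bits about the hidden state, and must then predict the output of a long random walk. After a single experiment, the learner outputs a linear model whose mean squared error on *every* action sequence of length at most $L$ exceeds the rival's by at most $\varepsilon$. The running time is polynomial in $n$, $L$, $1/\varepsilon$ and the number of actions, and depends on nothing else about the environment. Without reversibility, no such algorithm exists.

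## 1. INTRODUCTION

Consider a robot with a few actions and a one-bit sensor, in a world far more complicated than any model it could store. Some of what it senses has a simple cause, such as its heading, or its position relative to a pattern on the floor. The rest comes from clutter, turbulence and noise, which may also respond to its actions. Nobody tells the robot which part is which, corrects its conjectures, or returns it to where it began.

Rivest and Schapire (1993) showed how such a robot can learn a *small* world. Using homing sequences and a teacher's counterexamples, their algorithms identify a finite automaton in time polynomial in its number of states or in its diversity. For permutation automata, random walks replace the teacher. Their paper ends by asking for methods that handle infinitely many states and randomness, and by asking what a learner can hope for when a perfect model is out of reach.

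In this paper we answer these questions for *reversible* environments, the measure-theoretic counterpart of permutation automata. The class includes volume-preserving motions of a compact manifold, walks through stationary random scenery on an infinite grid, and controlled Markov chains with doubly stochastic transitions. We show that whatever is predictable far ahead from a coarse description of the state can be learned efficiently. Moreover, a model learned along random actions is as accurate on any given plan as the best such forecast is on average.

Earlier results assume that the environment is simple. Angluin (1981) showed that experiments alone cannot identify general automata efficiently, and Angluin (1987) showed that a reset and a teacher together suffice. Dean *et al.* (1995) tolerate output noise without a reset, given a distinguishing sequence. Ron and Rubinfeld (1997) need neither a reset nor a teacher, but their running time grows with the cover time.

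A second line of work replaces automata by linear models (Littman *et al.*, 2001; Rudary and Singh, 2003; Hsu *et al.*, 2012). Its guarantees for a single trajectory assume that the environment has small dimension, and that it mixes quickly or is stable (Balle and Maillard, 2017; Rácz *et al.*, 2025). When the model is smaller than the environment, the usual spectral method can fail badly (Kulesza *et al.*, 2014). Recent bounds for general dynamical systems also rely on quantitative ergodicity (Kachaiev *et al.*, 2026).

Closest in spirit are results that compete with a simple model without identifying it. Juditsky and Nemirovski (2009) and Hazan *et al.* (2018) do this for a single linear update rule. With several noncommuting actions there are exponentially many action sequences, and the learner must predict on those it has never tried. Sharan *et al.* (2018) predict the next output of any process whose past and future share little information, in time exponential in that information. To our knowledge, no earlier algorithm for controlled systems has a guarantee free of the environment's size, memory and mixing time.

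Our algorithm uses reversibility in three ways. First, it makes the columns of an observation table evolve by nearly orthogonal matrices, so that errors add up instead of multiplying. Second, it prevents the environment from reacting to an occasional experiment, so that a random walk can replace the reset. Third, it rules out exceptional action sequences, so that a random walk can replace the teacher.

Several tools are borrowed. Lemma 3 is a quantitative form of the decomposition of Koopman and von Neumann (1932), and its passage from an almost invariant operator to an almost invariant subspace goes back to Connes (1976). Colbrook (2023) fits orthogonal matrices to measure-preserving dynamics. The entropy increments of Sections 5 and 6 come from the theory of random walks (Kaimanovich and Vershik, 1983; Benjamini *et al.*, 2015). We also use the determinant potential of linear bandits (Abbasi-Yadkori *et al.*, 2011) and online gradient descent (Zinkevich, 2003).

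The main result is Theorem 1, which is proved in Sections 3–6. Section 7 gives examples, treats permutation automata with an arbitrary starting state, and proves two lower bounds. The degree of our polynomial is very large, and we have not tried to reduce it.

## 2. REVERSIBLE ENVIRONMENTS AND THEIR MODELS

### 2.1. *Environments*

A *reversible environment* is a tuple $\mathcal E=(Q,\mu,B,\gamma)$ where:

- $(Q,\mu)$ is a standard probability space of *states*,
- $B$ is a set of $k$ *actions*, each a bimeasurable bijection $q\mapsto qb$ that preserves $\mu$, and
- $\gamma:Q\to\{-1,1\}$ is a measurable *output function*.

The starting state is drawn from $\mu$. The learner knows only $B$, and sees the output of each state it visits. Whatever fixed sequence of actions is executed, the state reached has law $\mu$.

The definition covers randomness. We may adjoin to the state a two-sided tape of independent random cells, which each action shifts by one place. The current cell can then corrupt the output, or select which of several measure-preserving bijections is applied. By Birkhoff's theorem, this includes all finite environments with doubly stochastic transition matrices.

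### 2.2. *Tests and Forecasters*

A *word* is a sequence of actions, and $\lambda$ is the empty word. The prefix of $w$ of length $t$ is $w_t$. A *random word* has independent uniform letters. Inverse letters appear in the analysis, but the learner never executes them.

Let $(U_wf)(q)=f(qw)$. These operators are orthogonal on the real space $L^2(\mu)$, and $U_{vw}=U_vU_w$. The *test* $w$ is the function $\gamma_w=U_w\gamma$. The diversity of an automaton is its number of distinct tests. We replace this count by a measure of how closely the tests lie to a small subspace.

Let $\mathbf w$ be a random word whose length is geometric on $\{0,1,\dots\}$ with mean $T$. Define
$$\operatorname{err}(n,T)=\inf_{\dim V\le n}\ \mathbf E\,\operatorname{dist}(\gamma_{\mathbf w},V)^2,$$
where $V$ ranges over subspaces of $L^2(\mu)$.

Suppose a forecaster is told a label in $\{1,\dots,n\}$, determined in any way by the state $q$. It then predicts $\gamma(q\mathbf w)$ by any function of the label and $\mathbf w$. Its mean squared error is at least $\operatorname{err}(n,T)$, because its predictions lie in the span of the indicators of the labels. The same bound holds for a simple-assignment automaton with $n$ variables, or a weighted automaton of dimension $n$, that is initialized by any function of $q$.

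### 2.3. *Orthogonal Models*

An *orthogonal model* $M$ consists of orthogonal matrices $O_b$ for $b\in B$, and vectors $x$ and $c$. For $w=b_1\cdots b_t$, put $O_w=O_{b_1}\cdots O_{b_t}$. The prediction $M(w)$ is $x^\top O_wc$, clipped to $[-1,1]$. Executing $b$ replaces the model's state $x$ by $O_b^\top x$.

**THEOREM 1.** *There are a constant $C$ and a randomized algorithm with the following property. Given positive integers $k,n,L$ and $0<\varepsilon\le 1/2$, put $T_0=(knL/\varepsilon)^C$. The algorithm executes at most $T_0$ actions, chosen independently of the outputs. It halts in time polynomial in $T_0$ and outputs an orthogonal model $M$. For every reversible environment with $k$ actions, every $T\ge T_0$, and every word $w$ of length at most $L$,*
$$\mathbf E\,\big(\gamma(qw)-M(w)\big)^2\le \operatorname{err}(n,T)+\varepsilon .$$
*Here $q$ is the state in which the learner halts, and the expectation is over the starting state and the learner's coins.*

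We fix an integer $p\ge\max(2,k,n,L)$ and prove the bound with $O(1/p)$ in place of $\varepsilon$. All implied constants are absolute, so it then suffices to take $p$ of order $knL/\varepsilon$. We use the scales
$$p,\quad K,\quad F,\quad G,\quad r,\quad s,\quad N,$$
*each the hundredth power of the one before*, and put $\ell=2r$. We assume $T\ge N$ and abbreviate $\operatorname{err}(n,T)$ to $\operatorname{err}$.

We write $|\cdot|$ for Euclidean length, and $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms. The integral of $f$ against a measure $m$ is $m(f)$. Entropy is measured in nats.

## 3. TWO KINDS OF APPROXIMATE INVARIANCE

This section shows that the best forecaster can be replaced by a small orthogonal system, and that the states visited by a random walk form a nearly invariant distribution. We begin with an observation that is used three times.

**LEMMA 2.** *Let $f$ and $f_b$, $b\in B$, be vectors in a Hilbert space. Suppose that $\|f\|\le1$, that $\|f_b\|^2\le\|f\|^2+\alpha$ for all $b$, and that $\|\mathbf E_bf_b-f\|\le\alpha$. Then $\|f_b-f\|^2\le3k\alpha$ for every $b$.*

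*Proof.* We have $\mathbf E_b\|f_b-f\|^2=\mathbf E_b\|f_b\|^2-\|f\|^2-2\langle \mathbf E_bf_b-f,f\rangle\le3\alpha$. ∎

**LEMMA 3.** *There are $d\le p^3$, a function $\pi:Q\to\mathbb R^d$ with $|\pi(q)|^2\le p^3$, orthogonal $d\times d$ matrices $A_b$, and a vector $g$ with $|g|\le1$, such that*
$$\|\gamma-\pi^\top g\|^2\le\operatorname{err}+O(1/p), \tag{1}$$
$$\|U_w\pi-A_w^\top\pi\|_{L^2(\mu)}\le 1/s\qquad\text{for all words with }|w|\le\ell. \tag{2}$$

*Proof.* Let $\rho=\mathbf E\,\gamma_{\mathbf w}\otimes\gamma_{\mathbf w}$. This is a positive operator of trace one, with eigenvalues $\rho_1\ge\rho_2\ge\cdots$. By Ky Fan's principle, $\operatorname{err}=\sum_{i>n}\rho_i$. With $z=T/(T+1)$,
$$\rho=(1-z)\,\gamma\otimes\gamma+z\,\mathbf E_bU_b\rho U_b^* .$$
Lemma 2, with $\alpha=2/T$, gives $\|U_b\rho-\rho U_b\|_{\rm HS}\le\sqrt{6k/T}$.

Put $\tau=p^{-2}$ and $\Phi(X)=\ln\det(I+X/\tau)$. On positive trace-class operators, $\Phi$ is concave and invariant under orthogonal conjugation. Hence
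$$\Phi(z\rho)\le\Phi\big(\rho-(1-z)\gamma\otimes\gamma\big)\le\Phi(\rho)-(1-z)\langle\gamma,(\rho+\tau)^{-1}\gamma\rangle ,$$
where the second step uses the determinant formula for a rank-one change. Also,
$$\Phi(\rho)-\Phi(z\rho)\le(1-z)\sum_i\frac{\rho_i}{\tau+z\rho_i}.$$
Therefore
$$\tau\langle\gamma,(\rho+\tau)^{-1}\gamma\rangle\le\sum_i\frac{\tau\rho_i}{\tau+z\rho_i}\le2n\tau+\operatorname{err}.$$

At most $p^3$ eigenvalues are as large as $p^{-3}$. So $[p^{-3},2p^{-3}]$ contains an open interval of length $p^{-7}$ free of eigenvalues. Let $\pi=(\pi_1,\dots,\pi_d)^\top$ list orthonormal eigenfunctions for the eigenvalues above this gap. Let $\Pi$ project onto their span, and write $\Pi\gamma=\pi^\top g$. Below the gap, $\tau/(\rho_i+\tau)\ge1/(1+2/p)$, and (1) follows.

The functions $w\mapsto\langle\gamma_w,\pi_i\rangle/\sqrt{\rho_i}$ are orthonormal under the law of $\mathbf w$. The coefficients of $w\mapsto\gamma_w(q)$ with respect to them are $\sqrt{\rho_i}\,\pi_i(q)$. Bessel's inequality gives $\sum_i\rho_i\pi_i(q)^2\le1$, so $|\pi(q)|^2\le p^3$.

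Finally, write the commutator $U_b\rho-\rho U_b$ in an eigenbasis of $\rho$. The gap gives
$$\|(I-\Pi)U_b\Pi\|_{\rm HS}\le\delta:=p^7\sqrt{6k/T}.$$
The singular values $\sigma_i\le 1$ of $\Pi U_b\Pi$ on the range of $\Pi$ thus satisfy $\sum(1-\sigma_i)^2\le\sum(1-\sigma_i^2)\le\delta^2$. Let $A_b$ be its orthogonal polar factor. Then $\|U_b\pi-A_b^\top\pi\|\le2\delta$. These errors add along a word, and $2\delta\ell\le1/s$. ∎

**LEMMA 4.** *Let $m$ be the empirical distribution of $N$ consecutive states of a random walk started from $\mu$. For every fixed $f\in L^2(\mu)$, and every word $w$ of at most $\ell$ letters or inverse letters,*
$$\mathbf E\,|m(U_wf)-m(f)|\le\|f\|/s. \tag{3}$$

*Proof.* Let $\|f\|=1$. Put $P=\mathbf E_bU_b$. Fix an action $b$, and put $f'=U_bf-f$ and $f_j=\sum_{t<j}P^tf'$. Then
$$\mathbf E\,m(f')^2=\frac1{N^2}\sum_{t,t'<N}\langle f',P^{|t-t'|}f'\rangle\le\frac2{N^2}\sum_{j=1}^N\langle f',f_j\rangle .$$
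We have $\langle f',f_j\rangle\le\|U_bf_j-f_j\|$, and
$$\|U_bf_j-f_j\|^2\le2k\langle f_j,f_j-Pf_j\rangle=2k\langle f_j,f'-P^jf'\rangle\le16kN .$$
So $\mathbf E|m(f')|\le3(k/N)^{1/4}$. Now $U_wf-f$ is a sum of at most $\ell$ terms $(U_b-I)\tilde f$ with $\|\tilde f\|=1$, and $3\ell(k/N)^{1/4}\le1/s$. ∎

The distribution $m$ need not resemble $\mu$, since the walk may explore only a tiny part of $Q$. We use only (3) and the identity $\mathbf E\,m=\mu$.

## 4. AN ALGORITHM FOR REVERSIBLE ENVIRONMENTS

The learner fills in an observation table, fits orthogonal matrices to it, and then runs a random homing sequence to estimate its state in the fitted model.

A *row* is a random word of length $|t-t'|$, where $t,t'$ are independent and uniform in $\{0,\dots,r-1\}$. A *column* is a random word whose length is uniform in $\{0,\dots,2G\}$. The procedure is shown in Fig. 1. All its random choices are independent.

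> **Input:** access to a reversible environment; the integer $p$
>
> **Output:** an orthogonal model
>
> **Procedure:**
>
> 1. Choose rows $u_1,\dots,u_r$, columns $v_1,\dots,v_s$, and a random word $h$ of length $2G$.
> 2. Choose integers $e\in[1,K]$, $\sigma\in[0,G)$ and $\beta\in[0,F)$ uniformly.
> 3. For each $i$, and each $v$ in the list $\lambda,\ v_j,\ bv_j$ ($j\le s$, $b\in B$), schedule $s$ copies of the experiment $u_iv$. Give each copy a uniform starting time in $[0,eN)$.
> 4. Give $h$ a uniform starting time $t_*\in[eN,(e+1)N)$. If two starting times differ by less than $\ell$, output a model with $x=0$ and stop.
> 5. Walk at random until time $t_*$, except that each experiment is executed at its starting time. Record the product of the outputs at its two ends.
> 6. Let the $i$th entry of $\hat c_v\in\mathbb R^r$ be $r^{-1/2}$ times the mean product recorded for $u_iv$. Put $c=\hat c_\lambda$.
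> 7. For each $b$, let $O_b$ be an orthogonal matrix minimizing $\sum_j|O_b\hat c_{v_j}-\hat c_{bv_j}|^2$.
> 8. Execute $h_\sigma$. Let $y_t$ be the output after $h_t$, and let $f_t(x)=(y_t-x^\top O_{h_t}c)^2$. Starting from $x_0=0$, let $x_{t+1}$ be the projection of $x_t-G^{-1/2}\nabla f_t(x_t)$ onto the ball of radius $K^2$.
> 9. Execute the next $\beta$ actions of $h$, ignoring the outputs.
> 10. Output the matrices $O_b$, the vector $c$, and $x=O_{h_{\sigma+\beta}}^\top x_\sigma$.

**FIG. 1.** An algorithm for inferring a model of a reversible environment.

Counting $h$, there are $R\le s^3$ experiments, each of length at most $\ell$. Fewer than $N^2$ actions are executed.

Line 7 is solved by a singular value decomposition (Schönemann, 1966). We describe the algorithm in real arithmetic. The proof tolerates inverse-polynomial errors in lines 7 and 8, and rational orthogonal matrices are obtained by rounding the vectors in a Householder factorization. So the bit complexity is polynomial as well.

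### 4.1. *An Idealized Run*

We begin by granting the learner a kind of reset. Section 5 removes it.

In the *ideal run*, an undisturbed random walk $q_0,q_1,\dots$ is generated independently of the choices in lines 1–4. An experiment with starting time $t$ is performed on a separate copy of the environment, placed in state $q_t$. The algorithm never stops at line 4. For the analysis, we let all of $h$ be executed and define $x_t$ for all $t\le2G$.

Let $m_j$ be the empirical distribution of the walk during $[(j-1)N,jN)$. Put
$$m=(m_1+\dots+m_e)/e,\qquad m'=m_{e+1}.$$
Given the walk and $e$, the table is filled using independent starting states drawn from $m$. The word $h$ starts from an independent state $q_*$ drawn from $m'$. All these measures have mean $\mu$, satisfy (3), and are independent of the rows, the columns and $h$.

### 4.2. *Extending the Table*

For any word $v$, define $c_v\in\mathbb R^r$ by
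$$c_v(i)=r^{-1/2}\,m(\gamma_{u_i^{-1}}\gamma_v).$$
Both $c_v$ and $\hat c_v$ have length at most one. Since $U_u(\gamma_{u^{-1}}\gamma_v)=\gamma\gamma_{uv}$, inequality (3) and the variance of a sample mean give $\mathbf E|\hat c_v-c_v|^2=O(1/s)$ for each $v$ listed in line 3. The next lemma says that the fitted matrices reproduce columns that were never measured.

**LEMMA 5.** *In the ideal run, let $v$ be a fresh random word of fixed length at most $2G$. Then $\mathbf E|O_vc-c_v|=O(1/G)$.*

*Proof.* Fix $b\in B$. We first show that prefixing $b$ nearly preserves inner products between columns.

Let $\xi_w(q,q')=\gamma_w(q)\gamma_w(q')$, regarded as a unit vector in $L^2(\mathbf E[m\otimes m])$. Then $\langle\xi_w,\xi_{w'}\rangle=\mathbf E\,m(\gamma_w\gamma_{w'})^2$. For a random row $u$, put
$$f=\mathbf E_u\xi_{u^{-1}},\qquad f_b=\mathbf E_u\xi_{b^{-1}u^{-1}} .$$
By (3), $\|f_b\|^2\le\|f\|^2+2/s$. Appending a random letter to a row changes its law by at most $4/r$ in $\ell^1$, so $\|\mathbf E_bf_b-f\|\le4/r$. Lemma 2 gives $\|f_b-f\|\le\sqrt{12k/r}$.

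Fix words $v$ and $v'$, and let $\psi(q,q')=\gamma_v(q)\gamma_{v'}(q')$. Given $m$, the product $c_v\cdot c_{v'}$ is an average of $r$ independent terms in $[-1,1]$, with mean $(m\otimes m)(f\psi)$. By (3), the corresponding mean for $c_{bv}\cdot c_{bv'}$ differs from $(m\otimes m)(f_b\psi)$ by at most $2/s$ in expectation. Thus
$$\mathbf E\,|c_{bv}\cdot c_{bv'}-c_v\cdot c_{v'}|=O(\sqrt{k/r}). \tag{4}$$

Next we show that a good orthogonal matrix exists. Define maps $X$ and $Y$, from $L^2$ of the column distribution to $\mathbb R^r$, by
$$X\phi=\mathbf E_v\phi(v)c_v,\qquad Y\phi=\mathbf E_v\phi(v)c_{bv}.$$
The difference in (4) is bounded by 2, so $\mathbf E\|X^*X-Y^*Y\|_{\rm HS}=O((k/r)^{1/4})$.

Every $c_v$ is the image of a unit vector $\gamma_v\in L^2(m)$ under one linear map of Hilbert–Schmidt norm one. So for each integer $D\ge1$, some subspace of dimension at most $D$ lies within $D^{-1/2}$ of all the $c_v$. It follows that $X^*X$ and $Y^*Y$ are each within $1/D$, in trace norm, of an operator of rank at most $D$. Hence
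$$\|X^*X-Y^*Y\|_1\le\sqrt{2D}\,\|X^*X-Y^*Y\|_{\rm HS}+O(D^{-1/2}).$$
We take $D=\lceil(r/k)^{1/4}\rceil$, which makes the expected value of the right side $O((k/r)^{1/8})$.

Over orthogonal $O$, the minimum of $\|OX-Y\|_{\rm HS}^2$ is $\|X\|_{\rm HS}^2+\|Y\|_{\rm HS}^2-2\|YX^*\|_1$. By polar decomposition, this is at most $\|(X^*X)^{1/2}-(Y^*Y)^{1/2}\|_{\rm HS}^2$. The inequality of Powers and Størmer (1970) states that $\|S^{1/2}-S'^{1/2}\|_{\rm HS}^2\le\|S-S'\|_1$ for positive $S$ and $S'$. Therefore
$$\mathbf E\,\min_O\mathbf E_v|Oc_v-c_{bv}|^2=O((k/r)^{1/8}).$$

The minimizer maximizes $\operatorname{tr}(O^\top\Gamma)$, where $\Gamma=\mathbf E_vc_{bv}c_v^\top$. Line 7 instead maximizes $\operatorname{tr}(O^\top\hat\Gamma)$, where $\hat\Gamma=s^{-1}\sum_j\hat c_{bv_j}\hat c_{v_j}^\top$. This costs at most $4\sqrt r\,\|\hat\Gamma-\Gamma\|_{\rm HS}$, whose expectation is $O(\sqrt{r/s})$. So for a fresh column $v$,
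$$\mathbf E|O_bc_v-c_{bv}|^2=O((k/r)^{1/8})=O(G^{-12}).$$
Conditioning on the length of $v$ multiplies this bound by at most $2G+1$. Finally, orthogonality gives
$$|O_{bv}c-c_{bv}|\le|O_vc-c_v|+|O_bc_v-c_{bv}|.$$
Summing over at most $2G$ letters, and adding $\mathbf E|c-c_\lambda|=O(s^{-1/2})$, proves the lemma. ∎

### 4.3. *The Model Contains a Good Forecaster*

This is the central step, and it faces two difficulties. The table mixes the forecaster's signal with the rest of the environment, which might cancel it. Also, the table describes the region $m$, while predictions are made in the possibly different region $m'$. We handle the first difficulty by positivity and the second by the random choice of $e$.

**LEMMA 6.** *In the ideal run there is a random vector $x_*$ with $|x_*|\le K^2$ such that $\mathbf E f_t(x_*)\le\operatorname{err}+O(1/p)$ for every $t\le2G$.*

*Proof.* Take $\pi$, $A_b$ and $g$ from Lemma 3, and let $v=h_t$. Write $X\approx Y$ if the expected norm of $X-Y$ is $O(G^{-1/2})$. Each use below rests on an error of $O(1/G)$, multiplied by at most $K^3$. We apply (3) entry by entry to vector and matrix functions. Since our random measures have mean $\mu$, bounds in $L^2(\mu)$ apply to them in expectation.

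*Local correlations.* Let $g_j=m_j(\pi\gamma)$. By (3) and (2), for any word $w$ of length at most $\ell$ that is independent of the walk,
$$g_j\approx m_j\big(U_w(\pi\gamma)\big)\approx A_w^\top m_j(\pi\gamma_w). \tag{5}$$

*Positivity.* For a random row $u$, and a random word $w$ of length $r$, define
$$M_j=\mathbf E_u\,m_j(\gamma\gamma_u)A_u^\top,\qquad Z=\frac1r\sum_{i<r}\gamma_{w_i}A_{w_i},$$
$$S_j=\mathbf E_w\,m_j(Z^\top Z),\qquad \tilde g_j=\mathbf E_w\,m_j(Z^\top\pi).$$
Then $|\tilde g_j|\le p^{3/2}$, and $\tilde g_j\approx g_j$ by (5).

Expand $Z^\top Z$ as an average over pairs $(i,i')$. If $w_{i'}=w_iu$, the corresponding term is $U_{w_i}(\gamma\gamma_u)A_u$, and the term for $(i',i)$ is its transpose. By (3) and the definition of a row, $S_j\approx(M_j+M_j^\top)/2$. So
$$\tilde M_j:=S_j+(M_j-M_j^\top)/2\approx M_j .$$
By the Cauchy–Schwarz inequality, every vector $a$ satisfies
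$$a^\top\tilde M_ja=\mathbf E_w\,m_j(|Za|^2)\ge p^{-3}(a\cdot\tilde g_j)^2. \tag{6}$$

*From the past to the next region.* Put $z_j=p^{-3/2}\tilde g_j$, so that $|z_j|\le1$. Define
$$W_e=I+\sum_{j\le e}z_jz_j^\top,\qquad a=\Big(I+\sum_{j\le e}\tilde M_j\Big)^{-1}\tilde g_{e+1}.$$
By (6), the inverse exists and $a^\top W_ea\le a\cdot\tilde g_{e+1}$. Cauchy–Schwarz in the inner product defined by $W_e$ then gives
$$|a|^2\le a^\top W_ea\le p^3\,z_{e+1}^\top W_e^{-1}z_{e+1}\le2p^3\ln\frac{\det W_{e+1}}{\det W_e}.$$
The third expression shows that $|a|\le p^{3/2}$. The logarithms sum over $e=1,\dots,K$ to at most $d\ln(K+2)$. Since $e$ is uniform and independent of the walk,
$$\mathbf E|a|^2\le 2p^6\ln(K+2)/K=O(p^{-90}).$$
With $\bar M=\mathbf E_u\,m(\gamma\gamma_u)A_u^\top$, the definition of $a$ yields
$$g_{e+1}\approx a+e\bar Ma. \tag{7}$$

*Reading $A_v\bar M$ from the table.* Consider the matrix function $\Theta=\mathbf E_u\gamma_{u^{-1}}A_u^\top$. Replacing $u$ by $ub$ turns it into $A_b^\top U_b^{-1}\Theta$. Both have the same Hilbert–Schmidt norm in $L^2(\mu)$, and this norm is at most $\sqrt d$. After scaling by $d^{-1/2}$, Lemma 2 applies with $\alpha=4/r$ and gives
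$$\|U_b\Theta-A_b^\top\Theta\|\le\sqrt{12kd/r}.$$
Adding these errors along $v$, and using (3) twice, we get
$$\bar M\approx m(\Theta\gamma)\approx m\big(U_v(\Theta\gamma)\big)\approx A_v^\top m(\Theta\gamma_v).$$
The matrix $r^{-1/2}\sum_ic_v(i)A_{u_i}^\top$ is an average of $r$ conditionally independent terms with mean $m(\Theta\gamma_v)$. Hence
$$A_v\bar M\approx r^{-1/2}\sum_ic_v(i)A_{u_i}^\top. \tag{8}$$

*The forecaster.* Define $J:\mathbb R^r\to\mathbb R^d$ by $J\phi=e\,r^{-1/2}\sum_i\phi(i)A_{u_i}^\top a$. Its norm is at most $Kp^{3/2}$, and it does not depend on $v$. Combining (5), (7), (8) and Lemma 5,
$$m'(\pi\gamma_v)\approx A_vg_{e+1}\approx A_va+Jc_v\approx A_va+JO_vc .$$
The two ends of this chain have length $O(K^2)$, so their difference has mean square $O(1/K)$. Consequently
$$\mathbf E\,|m'(\pi\gamma_v)-JO_vc|^2=O(p^{-90}). \tag{9}$$

Let $\Sigma=m'(\pi\pi^\top)+I/p$. The vector $\theta_v=\Sigma^{-1}m'(\pi\gamma_v)$ minimizes
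$$m'\big((\gamma_v-\pi^\top\theta)^2\big)+|\theta|^2/p$$
over $\theta$. Compare it with $\theta=A_vg$ and take expectations. By (1) and (2),
$$\mathbf E\,\big(\gamma_v(q_*)-\pi(q_*)^\top\theta_v\big)^2\le\|\gamma_v-\pi^\top A_vg\|^2+1/p\le\operatorname{err}+O(1/p)$$
for each value of $v$. Finally, put $x_*=J^\top\Sigma^{-1}\pi(q_*)$. Then $|x_*|\le Kp^4\le K^2$. By (9), the mean square of $x_*^\top O_vc-\pi(q_*)^\top\theta_v$ is $O(p^{-85})$. The triangle inequality in $L^2$ completes the proof. ∎

### 4.4. *Homing*

The learner cannot compute $x_*$, but line 8 finds a vector that serves as well. Let $e_j$ be the squared error in predicting $y_{\sigma+j}$ by the clipped value of $x_\sigma^\top O_{h_{\sigma+j}}c$.

**LEMMA 7.** *In the ideal run, $\mathbf E\,e_j\le\operatorname{err}+O(1/p)$ for $0\le j\le2F$.*

*Proof.* On the ball of radius $K^2$, each $f_t$ is convex and its gradient has length at most $4K^2$. With step size $\eta=G^{-1/2}$, it follows that
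$$f_t(x_t)-f_t(x_*)\le\frac{|x_t-x_*|^2-|x_{t+1}-x_*|^2}{2\eta}+8\eta K^4 .$$
Average this over $j\le t<j+G$. Since $\sigma$ is uniform, Lemma 6 gives
$$\mathbf Ef_{\sigma+j}(x_{\sigma+j})\le\operatorname{err}+O(1/p)+10\eta K^4.$$
Also $|x_{\sigma+j}-x_\sigma|\le4j\eta K^2$. So replacing $x_{\sigma+j}$ by $x_\sigma$ costs at most $32F\eta K^4=O(1/p)$. Clipping does not increase the error. ∎

## 5. REPLACING THE RESET BY A RANDOM WALK

In the real run, each experiment changes the state on which all later ones are performed. A general environment could recognize an experiment and behave differently from then on. We show that a reversible environment cannot, however much memory it has.

**LEMMA 8.** *Fix $R$ words of length at most $\ell$. Give them independent starting times, each uniform on an interval of at least $N$ integers. The outputs seen along these words in the real run and in the ideal run have laws within total variation distance $2R^2\ell^2\sqrt{k/N}$.*

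*Proof.* With probability at least $1-R^2\ell/N$, the starting times are pairwise at least $\ell$ apart. We restrict attention to this event. We move the experiments to separate copies of the environment one at a time, filling the vacated steps of the main walk with random actions.

Consider the move of one experiment $w$, and fix the starting times of all the others. These divide time into at most $R$ gaps. For a time $t$, let $Z$ be the outputs of the other experiments that start at or after the end of its gap. Then $H(Z)\le2R\ell$. Let $\mathcal L_t(q)$ be the law of $Z$ when the state at time $t$ is $q$ and the remaining actions in the gap are random.

Let $q$ have law $\mu$ and let $b$ be a random action taken at time $t$. By the Markov property,
$$I_t:=I(b;Z\mid q)=H(Z\mid\text{state at }t)-H(Z\mid\text{state at }t+1).$$
These numbers are nonnegative and telescope within each gap, so their total is at most $2R^2\ell$. By Pinsker's inequality, each fixed action $b$ satisfies
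$$\int d_{\rm TV}\big(\mathcal L_{t+1}(qb),\mathcal L_t(q)\big)\,d\mu(q)\le\sqrt{kI_t/2}.$$
Every prefix of $w$ preserves $\mu$, so the triangle inequality gives
$$\int d_{\rm TV}\big(\mathcal L_{t+|w|}(qw),\mathcal L_t(q)\big)\,d\mu(q)\le\sum_{i<|w|}\sqrt{kI_{t+i}/2}. \tag{10}$$

Suppose $w$ starts at time $t$. The runs before and after the move can be coupled to agree up to that time, when the state $q$ has law $\mu$. They then agree on the outputs of $w$ and of all earlier experiments. Given this history, the later outputs have law $\mathcal L_{t+|w|}(qw)$ in one run and $\mathcal L_t(q)$ in the other. So (10) bounds the distance between the two runs.

Each value of $t$ has probability at most $1/N$. By Jensen's inequality, the average of (10) is at most $\ell\sqrt{kR^2\ell/N}$. Summing over the $R$ moves proves the lemma. ∎

With our scales, the distance in Lemma 8 is $O(1/p)$. Given the choices in lines 1 and 2, the error $e_j\in[0,4]$ is a function of the outputs of the experiments, including $h$. So Lemma 7 holds for the real run too, where we set $e_j=0$ if the algorithm stops at line 4.

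## 6. REPLACING THE TEACHER BY A RANDOM WALK

So far the model is accurate on random words. Ordinarily a teacher is needed to find the rare words on which such a model fails. We show that after the blind walk of line 9, every short word has nearly the same expected error as a random one.

*Proof of Theorem 1.* Except with probability $O(1/p)$, no two table experiments start less than $\ell$ apart, and $t_*\ge eN+\ell$. We condition on this event, which changes expected errors by $O(1/p)$. We also fix $e$, the rows, the columns, and the starting times of the table experiments.

Let $Y$ be the list of products recorded in line 5. It determines $c$ and the $O_b$, and $H(Y)\le R$. From time $eN+\ell$ on, the actions are uniform and independent of $Y$. Let $q_t$ now denote the real state at time $t$.

Fix $t_*$ and $\sigma$ for the moment. Let $\zeta$ be an independent Gaussian vector in $\mathbb R^r$ with covariance $p^{-2}I$; it is used only in the analysis. For $0\le j\le 2F$, put
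$$X_j=O_{h_{\sigma+j}}^\top(x_\sigma+\zeta),\qquad t=t_*+\sigma+j,$$
and let $\nu_j$ be the law of $(q_t,Y,X_j)$. An action $b$ acts on such triples by
$$(q,Y,X)\mapsto(qb,\,Y,\,O_b^\top X).$$
Write $\nu_jb$ for the image of $\nu_j$. Then $\nu_{j+1}=\mathbf E_b\,\nu_jb$.

Let $I_j$ be the mutual information between the random action $b$ taken at time $t$ and the resulting triple. By Pinsker's inequality, $d_{\rm TV}(\nu_jb,\nu_{j+1})\le\sqrt{kI_j/2}$ for each $b$. Applying an action does not increase total variation distance. So for $j<F$ and every word $w$ of length at most $L$,
$$d_{\rm TV}(\nu_jw,\nu_{j+|w|})\le\sum_{i<|w|}\sqrt{kI_{j+i}/2}. \tag{11}$$

We now bound $I_j$. The state $q_{t+1}$ is independent of $b$, since every action preserves $\mu$. Given $b$, the states $q_t$ and $q_{t+1}$ determine each other, and $O_b^\top$ preserves volume. The chain rule therefore gives
$$I_j=\big[H(Y\mid q_{t+1})-H(Y\mid q_t)\big]+\big[H(X_{j+1}\mid q_{t+1},Y)-H(X_j\mid q_t,Y)\big],$$
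with differential entropies in the second bracket. Each bracket is a conditional mutual information, and so is nonnegative.

The first bracket depends only on $t$, and its sum over $t\ge eN+\ell$ is at most $R$. Its average over $t_*$ is thus at most $2R/N$.

In the second bracket, each entropy is at least $H(\zeta)$. Since $\mathbf E|X_j|^2\le K^4+r/p^2$ and Gaussians maximize entropy, each is also at most
$$H(\zeta)+\frac r2\ln\Big(1+\frac{K^4p^2}{r}\Big)\le H(\zeta)+\frac{K^4p^2}2 .$$
So the second brackets sum over $j$ to at most $K^4p^2/2$.

Now put $j=\beta$ in (11), and average over $t_*$, $\sigma$ and $\beta$. We obtain
$$\mathbf E\,d_{\rm TV}(\nu_\beta w,\nu_{\beta+|w|})\le L\sqrt{k\,(R/N+K^4p^2/F)}=O(1/p).$$

Consider the squared difference between $\gamma(q)$ and the clipped value of $X^\top c$. This function of the triple lies in $[0,4]$. The noise $\zeta$ changes its expectation by $O(1/p)$, because it adds to the prediction a Gaussian of standard deviation at most $1/p$. Up to this change, its expectation under $\nu_\beta w$ is the error of the output model on $w$, and its expectation under $\nu_{\beta+|w|}$ is that of $e_{\beta+|w|}$. Averaged over all the choices we fixed, the latter is at most $\operatorname{err}+O(1/p)$, by Lemmas 7 and 8. ∎

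## 7. APPLICATIONS AND LIMITS

### 7.1. *Invariant Subspaces*

**COROLLARY 9.** *Let $V\subseteq L^2(\mu)$ have dimension at most $n$ and be invariant under every $U_b$. Then the learner's error on every word of length at most $L$ is at most $\operatorname{dist}(\gamma,V)^2+\varepsilon$.*

*Proof.* Every test is at the same distance from $V$ as $\gamma$ is. ∎

For example, suppose that an $n$-state automaton is a quotient of the environment, such as the robot's position modulo a periodic floor pattern. The learner then predicts as well as someone who is told the state of this automaton. Nothing further is assumed about the rest of the environment or its influence on the sensor.

As a second example, let the actions be unknown rotations of a sphere, and let the sensor report whether the robot is in an unknown spherical cap. The number of states and the diversity are in general infinite. But the spherical harmonics of degree less than $j$ span an invariant subspace of dimension $j^2$, and they capture all but $O(1/j)$ of the squared norm of $\gamma$. So error $\varepsilon$ is reached in time polynomial in $k$, $L$ and $1/\varepsilon$, uniformly over all choices of rotations.

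In general, as $n$ grows, the best value of $\operatorname{dist}(\gamma,V)^2$ tends to the squared norm of the weakly mixing part of $\gamma$ in the Koopman–von Neumann decomposition. In the limit, the learner thus predicts as well as the entire almost periodic part of the output does.

### 7.2. *An Arbitrary Starting State*

For finite permutation automata, the random starting state can be removed at a cost logarithmic in the number of states. Write $\operatorname{err}_\nu$ for the benchmark computed in $L^2(\nu)$.

**COROLLARY 10.** *Let a permutation automaton with at most $2^S$ states, $S\ge1$, start anywhere. Precede the algorithm by a random walk whose length is uniform in $[0,kST_0^8)$, and let $\nu$ be the law of the state reached. Then the error on every word of length at most $L$ is at most $\operatorname{err}_\nu(n,T_0)+O(\varepsilon)$.*

*Proof.* At each step, the entropy of the state increases by its mutual information with the last action. These increases total at most $S$. As in Section 6, it follows that $d_{\rm TV}(\nu b,\nu)\le\delta:=2T_0^{-4}$ for each $b$.

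Give the set $\{(q,y):0\le y<\nu(q)\}$ Lebesgue measure, and give $(q,y)$ the output $\gamma(q)$. Let $b$ send $(q,y)$ to $(qb,y)$ whenever $y<\nu(qb)$. The remaining points have measure at most $\delta$. Map them onto the uncovered points by an interval exchange.

This environment is reversible. Along any fixed word of length $t$, its outputs agree with the original ones except with probability $t\delta$. So the learner's error changes by $O(T_0\delta)$, and the benchmark increases by at most $O(\sqrt{T_0\delta})$. Both are $O(\varepsilon)$, and Theorem 1 applies. ∎

A reduced automaton of diversity $D$ has at most $2^D$ states and satisfies $\operatorname{err}_\nu(D,T_0)=0$. So Corollary 10 contains an approximate form of both results of Rivest and Schapire (1993) for permutation automata.

### 7.3. *Two Lower Bounds*

**THEOREM 11.** (a) *Any learner with the error guarantee of Theorem 1 executes at least $n-1$ actions in the worst case.*

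(b) *Theorem 1 is false for general finite automata, even with $n=1$ and $k=2$, and even if computation is free.*

*Proof.* (a) Let every action advance one step along a cycle of $n$ states with independent random outputs. Then $\operatorname{err}(n,T)=0$. After fewer than $n-1$ actions the next output has not been seen, so the expected squared error in predicting it is at least 1.

(b) Let the state be the last $L$ actions, and give the $2^L$ states independent random outputs. Every test of length at least $L$ is a constant function, so $\operatorname{err}(1,T)\le L/T$. A learner that executes $t$ actions sees at most $t+1$ states. Its expected squared error on a random word of length $L$ is therefore at least $1-(t+1)2^{-L}$. The same holds for some fixed environment and some fixed word. With $\varepsilon=1/2$ and $T$ large, $t$ must be exponential in $L$. ∎

## 8. CONCLUSIONS AND OPEN QUESTIONS

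We have shown that in a reversible world, the cost of learning is governed by the size of the forecaster one wishes to match, whatever the size of the world. A single experiment, planned in advance, yields a model that matches the best coarse long-range forecast on every action sequence of the chosen length.

Several questions remain. Our exponent is far too large for practical use, and it would be valuable to know the true one. The forecaster must predict over a horizon polynomially longer than the learner's, and we do not know how far this gap can be narrowed. The guarantee holds for each plan chosen independently of the observations; what can be promised to a robot that chooses its plans by consulting the model? Finally, Theorem 11 rules out general irreversible environments, but not those in which only a small part of the state is ever erased. For these, can homing sequences and a teacher be combined with the present method?

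## REFERENCES

ABBASI-YADKORI, Y., PÁL, D., AND SZEPESVÁRI, C. (2011), Improved algorithms for linear stochastic bandits, *in* "Advances in Neural Information Processing Systems 24."

ANGLUIN, D. (1981), A note on the number of queries needed to identify regular languages, *Inform. and Control* **51**, 76–87.

ANGLUIN, D. (1987), Learning regular sets from queries and counterexamples, *Inform. Comput.* **75**, 87–106.

BALLE, B., AND MAILLARD, O.-A. (2017), Spectral learning from a single trajectory under finite-state policies, *in* "Proceedings of the 34th International Conference on Machine Learning."

BENJAMINI, I., DUMINIL-COPIN, H., KOZMA, G., AND YADIN, A. (2015), Disorder, entropy and harmonic functions, *Ann. Probab.* **43**, 2332–2373.

COLBROOK, M. J. (2023), The mpEDMD algorithm for data-driven computations of measure-preserving dynamical systems, *SIAM J. Numer. Anal.* **61**, 1585–1608.

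CONNES, A. (1976), Classification of injective factors, *Ann. of Math.* **104**, 73–115.

DEAN, T., ANGLUIN, D., BASYE, K., ENGELSON, S., KAELBLING, L., KOKKEVIS, E., AND MARON, O. (1995), Inferring finite automata with stochastic output functions and an application to map learning, *Mach. Learning* **18**, 81–108.

HAZAN, E., LEE, H., SINGH, K., ZHANG, C., AND ZHANG, Y. (2018), Spectral filtering for general linear dynamical systems, *in* "Advances in Neural Information Processing Systems 31."

HSU, D., KAKADE, S. M., AND ZHANG, T. (2012), A spectral algorithm for learning hidden Markov models, *J. Comput. System Sci.* **78**, 1460–1480.

JUDITSKY, A., AND NEMIROVSKI, A. (2009), Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities, *Appl. Comput. Harmon. Anal.* **27**, 157–179.

KACHAIEV, O., VILLA, S., AND ROSASCO, L. (2026), Learning ergodic dynamical systems from a finite trajectory, arXiv:2607.22399.

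KAIMANOVICH, V. A., AND VERSHIK, A. M. (1983), Random walks on discrete groups: Boundary and entropy, *Ann. Probab.* **11**, 457–490.

KOOPMAN, B. O., AND VON NEUMANN, J. (1932), Dynamical systems of continuous spectra, *Proc. Nat. Acad. Sci. U.S.A.* **18**, 255–263.

KULESZA, A., RAO, N. R., AND SINGH, S. (2014), Low-rank spectral learning, *in* "Proceedings of the 17th International Conference on Artificial Intelligence and Statistics."

LITTMAN, M. L., SUTTON, R. S., AND SINGH, S. (2001), Predictive representations of state, *in* "Advances in Neural Information Processing Systems 14."

POWERS, R. T., AND STØRMER, E. (1970), Free states of the canonical anticommutation relations, *Comm. Math. Phys.* **16**, 1–33.

RÁCZ, D., PETRECZKY, M., AND DARÓCZY, B. (2025), A finite-sample bound for identifying partially observed linear switched systems from a single trajectory, arXiv:2503.13766.

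RIVEST, R. L., AND SCHAPIRE, R. E. (1993), Inference of finite automata using homing sequences, *Inform. Comput.* **103**, 299–347.

RON, D., AND RUBINFELD, R. (1997), Exactly learning automata of small cover time, *Mach. Learning* **27**, 69–96.

RUDARY, M., AND SINGH, S. (2003), A nonlinear predictive state representation, *in* "Advances in Neural Information Processing Systems 16."

SCHÖNEMANN, P. H. (1966), A generalized solution of the orthogonal Procrustes problem, *Psychometrika* **31**, 1–10.

SHARAN, V., KAKADE, S., LIANG, P., AND VALIANT, G. (2018), Prediction with a short memory, *in* "Proceedings of the 50th Annual ACM Symposium on Theory of Computing."

ZINKEVICH, M. (2003), Online convex programming and generalized infinitesimal gradient ascent, *in* "Proceedings of the 20th International Conference on Machine Learning."
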